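# The Optimal Trade-off between Time and Moving Distance in Broadcast Control of Large Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In broadcast control, agents find a descent direction by moving at random and listening to the resulting value of an objective function. This paper determines how much of that motion is unavoidable. We consider $N$ agents that must reach an approximate stationary point of an unknown objective with bounded Hessian. The objective is measured only at the current configuration, with additive Gaussian noise. For $N$ large relative to a normalized problem size, we find the optimal worst-case time, up to constant factors, at every noise level and for every distance budget above a constant multiple of the smallest feasible one.

When noise dominates, the product of time and distance is of constant order along the optimal trade-off. A law that is as fast as possible must travel order $N$ times farther than necessary, and a law that travels as little as possible must be order $N$ times slower. The lower bound holds even for centralized controllers. It is attained by identical agents that receive one broadcast scalar per step. Virtual perturbations attain the least time and the least distance simultaneously. A corresponding trade-off holds for strongly convex objectives of fixed condition number.

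**Keywords:** Broadcast control; Multi-agent systems; Simultaneous perturbation stochastic approximation; Fundamental limitations.

## 1 Introduction

A large group of agents can be coordinated without addressing any of them individually. In the broadcast control (BC) law of Azuma, Yoshimura and Sugie [2], every agent takes a random step and a supervisor announces the new value of an objective function. Each agent correlates this value with its own step. The group thereby runs simultaneous perturbation stochastic approximation (SPSA) [4].

Ito, Kamal, Yoshimura and Azuma [1] pointed out that these steps cost time and travel, and that noise may require them to be large. Their pseudo-perturbation-based broadcast control (PBC) law performs the steps virtually, inside the supervisor. It takes half as many time steps as the BC law and travels no farther. However, the supervisor must be able to evaluate the objective at configurations that the agents never occupy.

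Is the wasted motion a defect of the BC law, or is it necessary whenever the objective can only be measured? We show that it is necessary under noise, and we determine its order.

Let $D_0$ be the order of the least worst-case distance and $T_0$ the order of the least worst-case time, each optimized separately. For a large group in the noise-dominated regime, the optimal pairs of time $T$ and distance $D$ satisfy

$$\frac{T}{T_0}\cdot\frac{D}{D_0}\asymp N ,\qquad D_0\lesssim D\lesssim ND_0 .$$

Every point of this curve is attained by a sparse broadcast control (SBC) law, in which about $s$ agents probe at a time. The ends $s=1$ and $s=N$ are versions of the Kiefer–Wolfowitz method [3] and of SPSA. Thus, in this setting, the $N$-fold saving of measurements that motivates SPSA must be paid for by $N$-fold travel. Table 1 summarizes the comparison.

**Table 1.** Orders of time and distance for $\rho^2N\ge1$, under the assumptions of Theorem 2. The normalized noise $\rho$ is defined in (3). Each law uses one evaluation per step.

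| Perturbation | Time | Distance |
|---|---|---|
| Physical, about one agent at a time | $NT_0$ | $D_0$ |
| Physical, about $s$ agents at a time | $(N/s)T_0$ | $sD_0$ |
| Physical, all agents at once | $T_0$ | $ND_0$ |
| Virtual | $T_0$ | $D_0$ |

The closest complexity results count evaluations and allow arbitrary jumps between them. Shamir [5] found the quadratic dependence on dimension for noisy strongly convex problems. Akhavan et al. [6] gave upper bounds that cover nonconvex problems, and Loginov et al. [7] obtained sharp strongly convex rates under higher smoothness. For exact values, Xia and Yuan [9] proved the bound to which our time lower bound reduces at zero noise. Movement costs have also been studied for adversarial bandits [10], where the criterion is regret. To our knowledge, the trade-off above has not been determined before.

Our lower bound uses the chain method of Carmon et al. [8]. The division into chain coordinates and a shared gated block, analyzed stage by stage, appears in [9]. Bounded separable perturbations of a quadratic appear in [5]. The main new ingredient bounds what can be learned along any adaptively chosen path of given length. We combine it with a chain whose hidden parameters enter only through saturating functions of individual coordinates, so that distant probes give no advantage.

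Section 2 formulates the problem. Section 3 presents the SBC law and the main results, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

**Notation:** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Constants $C$ may change between occurrences. Unless stated otherwise, they depend only on the dimension $n$ of one agent. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

## 2 Problem setting via review of the BC and PBC laws

### 2.1 Target systems and the main problem

Agent $i\in\{1,\dots,N\}$ has state $x_i(t)\in\mathbb R^n$. The collective state is $x\in\mathbb R^{nN}$, with coordinates chosen so that $x(0)=0$. As in [1], the dynamics and the total moving distance are

$$x_i(t+1)=x_i(t)+u_i(t),\qquad D(t):=\sum_{\tau=0}^{t-1}\sum_{i=1}^N\|u_i(\tau)\|. \tag{1}$$

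The objective is an unknown member of

$$\mathcal J:=\{J\in C^2(\mathbb R^{nN}):\ J\ge0,\ J(0)\le\Delta,\ \|\nabla^2J(x)\|\le\beta\text{ for all }x\}.$$

At each step the supervisor measures

$$y(t)=J(x(t))+\eta\,\xi(t), \tag{2}$$

where $\eta\ge0$ and the $\xi(t)$ are independent standard normal variables.

We distinguish three kinds of law. All may depend on the problem parameters, but not directly on $J$.

- A **physical law** chooses $u(t)$ as a measurable function of $y(0),\dots,y(t)$ and an independent random seed. It may be centralized and use unlimited computation.
- A **broadcast law** is a physical law that meets the three requirements of [1]. Agents do not communicate with each other, their randomized local controllers are identical, and they all receive the same signal $\nu(t)$.
- A **$K$-virtual law** may evaluate $J$ at any $K$ points in each step, with independent noise as in (2). Only the actual motion (1) counts as distance.

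Fix $\varepsilon>0$. A law **achieves $(T,D)$** on a class of objectives if, for every $J$ in that class,

$$\Pr\{\|\nabla J(x(T))\|\le\varepsilon\ \text{ and }\ D(T)\le D\}\ge1/2 .$$

We allow $D=\infty$.

**Main problem:** Determine the least time $T_*(D)$ for which a physical law achieves $(T_*(D),D)$ on $\mathcal J$, and decide whether a broadcast law can match it.

The answer involves the normalized problem size, the normalized noise and the reference distance,

$$M:=\frac{\beta\Delta}{\varepsilon^2},\qquad \rho:=\frac{\beta\eta}{\varepsilon^2},\qquad D_0:=\frac{\sqrt N\,\Delta}{\varepsilon}, \tag{3}$$

through the function

$$\Theta(D):=MN\Big(1+\rho^2N\max\Big\{1,\frac{ND_0}{D}\Big\}\Big). \tag{4}$$

### 2.2 Review of the BC and PBC laws

The BC law alternates two moves. Each agent first moves by $c\sigma_i$, where $\sigma_i$ is uniform on $\{-1,1\}^n$. It then cancels this move and adds a multiple of $\sigma_i$ proportional to the observed change of $J$. This is a broadcast law.

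In the PBC law, the supervisor evaluates $J(x+c\sigma^{(k)})-J(x)$ for several sign vectors $\sigma^{(k)}$. The agents execute only the averaged correction. This is a virtual law.

### 2.3 What the existing analysis leaves open

The results of [1] compare these two laws for exact measurements. They do not exclude a better physical law. For example, agents could take tiny probing steps and remain still while the noise averages out. This saves distance and costs time, so the two resources have to be studied together.

## 3 Proposed method: sparse broadcast control law and its optimality

### 3.1 Overview of the SBC law

Two changes are made to the BC law. Only a random subset of the agents probes, and each probe is held for several measurements. Choose $s\in[1,N]$ and set

$$p=\frac sN,\qquad a=\frac1{6\beta},\qquad c=\frac{\varepsilon}{21\beta n\sqrt N},$$

$$m=1+\Big\lfloor\frac{177n^2\rho^2N^2}{s}\Big\rfloor,\qquad R=40nN,\qquad Q=\lceil192M\rceil. \tag{5}$$

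The law runs for $Q$ epochs. An epoch has $R$ rounds, and a round has steps $\tau=0,\dots,2m$.

**Local controller.** Agent $i$ stores $\sigma_i,g_i\in\mathbb R^n$, with $g_i=0$ initially.

1. At $\tau=0$, it draws $\sigma_i$ independently. With probability $1-p$ it takes $\sigma_i=0$. Otherwise $\sigma_i$ is uniform on $\{-1,1\}^n$.
2. It applies $c\sigma_i$ at $\tau=0$, then $-2c\sigma_i$ at $\tau=m$, and $c\sigma_i$ at $\tau=2m$. Its other inputs are zero.
3. For $1\le\tau\le m$, it adds $\nu(t)\sigma_i/(2cpmR)$ to $g_i$. For $m<\tau\le2m$, it subtracts this quantity.
4. At the last step of an epoch, after item 3, it adds $-ag_i$ to its input and resets $g_i$ to zero.

**Global controller.** The supervisor draws $Q'$ uniformly from $\{0,\dots,Q-1\}$. It broadcasts $\nu(t)=y(t)$ during the first $Q'$ epochs and $\nu(t)=0$ afterwards.

No agent needs a label, a position sensor or a transmitter. Averaging [4], sparse perturbations [11] and a random final iterate [12] are known devices. The point of (5) is that the same amplitude $c$ works for every $s$.

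### 3.2 Theoretical analysis: the optimal trade-off

**Theorem 1 (Performance of the SBC law).** Let $M\ge1$ and $s\in[1,N]$. The SBC law achieves $(T,D)$ on $\mathcal J$ with

$$T\le CMN\Big(1+\frac{\rho^2N^2}{s}\Big),\qquad D=6176\sqrt n\,sD_0 .$$

*Proof.* See Appendix A.

The next theorem is the central result.

**Theorem 2 (Limit on all physical laws).** There is an absolute constant $C$ with the following property. Suppose that $M\ge C$ and $N\ge CM\log M$. For every $\eta\ge0$, if a physical law achieves $(T,D)$ on $\mathcal J$, then

$$D\ge D_0/4\qquad\text{and}\qquad T\ge\Theta(D)/C .$$

*Proof.* See Appendix B.

**Remark 1.** The hard objective forces a law to identify order $M$ hidden vectors in succession, each of dimension of order $N$. Measurements along a short path are nearly linear combinations of a small fraction of $N$ fixed measurements. Only the small remainders carry information about the other directions, and noise makes them slow to read.

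**Corollary 3 (Solution to the main problem).** Under the assumptions on $M$ and $N$ in Theorem 2,

$$T_*(D)\asymp\Theta(D)\qquad\text{for all }D\ge6176\sqrt n\,D_0,$$

and the SBC law attains this order. If also $\rho^2N\ge1$ and $D\le ND_0$, then

$$T_*(D)\,D\ \asymp\ N\,T_*(\infty)\,D_0\ \asymp\ \frac{N^{7/2}\beta^3\Delta^2\eta^2}{\varepsilon^7}. \tag{6}$$

*Proof.* Use Theorem 2, and Theorem 1 with $s=\min\{N,D/(6176\sqrt nD_0)\}$. Equation (6) follows from (3) and (4). ∎

**Remark 2.** In this range, labels, individual commands and communication between agents improve the trade-off by at most a constant factor.

### 3.3 Theoretical analysis: virtual actions and convex objectives

**Theorem 4 (Value of virtual actions).** Let $M$ and $N$ be as in Theorem 2. Let $1\le K\le N(1+\rho^2N)$ and $D\ge130D_0$. The least $T$ for which a $K$-virtual law achieves $(T,D)$ on $\mathcal J$ is of order $\Theta(\infty)/K$.

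*Proof.* See Appendix C.

**Remark 3.** Compare physical and $1$-virtual laws when $D$ is a large constant multiple of $D_0$. The ratio of their optimal times is of order

$$\frac{1+\rho^2N^2}{1+\rho^2N}.$$

For $\rho\le1/N$ the ratio is of constant order, in line with the factor two in [1]. For $\rho\ge1/\sqrt N$ it is of order $N$.

The trade-off also occurs without nonconvexity or interaction between agents. Fix $0<\mu\le\beta/2$, and let $\mathcal J_\mu$ contain those $J\in\mathcal J$ with $\nabla^2J\succeq\mu I$.

**Theorem 5 (Strongly convex objectives).** There is a constant $C$, depending only on $n$ and $\beta/\mu$, such that the following holds for $M,N\ge C$.

1. If $D\ge CD_0/\sqrt M$, a broadcast law achieves $(T,D)$ on $\mathcal J_\mu$ with
$$T\le C\big(\Theta(MD)/M+N\log M\big).$$
2. If a physical law achieves $(T,D)$ on $\mathcal J_\mu$, then
$$D\ge D_0/\sqrt M,\qquad T\ge\Theta(MD)/(CM).$$
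These bounds already hold on the subclass of objectives of the form $J(x)=\sum_iJ_i(x_i)$.

*Proof.* See Appendix D.

**Remark 4.** The two time bounds match up to constants and the additive term $N\log M$. No relation between $N$ and $M$ is required. Success now means approximate global optimality, since $J(x)-\min J\le\|\nabla J(x)\|^2/(2\mu)$.

## 4 Illustrative example

This section evaluates the bounds for a growing group and involves no simulation. Let the initial cost and the squared tolerance be proportional to the group size, so that $\Delta=N\bar\Delta$ and $\varepsilon^2=N\bar\varepsilon^2$. Keep $\beta,\bar\Delta,\bar\varepsilon$ fixed, with $M=\beta\bar\Delta/\bar\varepsilon^2$ sufficiently large. Theorem 2 then applies to all large $N$, and $D_0/N$ is constant.

Suppose that each agent contributes independent noise of fixed positive variance, so that $\eta^2=N\bar\eta^2$. Then $\rho^2N$ is constant. If the average distance per agent is of order $r\in[1,N]$, with a sufficiently large constant, the optimal physical time is of order $N^2/r$. Bounded travel per agent therefore takes quadratic time. A $1$-virtual law takes linear time with bounded travel per agent.

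If instead $\eta$ does not grow with $N$, then $\rho^2N^2$ is constant. The SBC law with $s=1$ already gives linear time and bounded travel per agent.

## 5 Conclusion

For large groups with smooth objectives and additive Gaussian measurement noise, we determined the optimal worst-case trade-off between time and moving distance up to constants. A scalar broadcast attains it. When noise dominates, virtual actions improve the product of time and distance by a factor of order $N$, which no physical law can recover.

Several cases are not settled here. They include nonconvex objectives with $N$ below order $M\log M$, the sharp dependence on the condition number, and narrower classes such as quadratic objectives.

## Appendix A. Proof of Theorem 1

Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be the perturbation in one round. It is symmetric, with $\mathrm E[\sigma\sigma^{\mathrm T}]=pI$ and $\mathrm E\|\sigma\|^2=ns$.

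**Lemma A.1.** Let $f:\mathbb R^{nN}\to\mathbb R$ be odd with $\lambda$-Lipschitz gradient. Put

$$V:=p\big(4\|\nabla f(0)\|^2+17\lambda^2n^2N\big).$$

Then $\mathrm E[f(\sigma)^2]\le V$ and $\mathrm E[f(\sigma)^2\|\sigma\|^2]\le10nsV$.

*Proof.* Let $\sigma^{[i]}$ be $\sigma$ with block $i$ set to zero, and put $d_i=f(\sigma)-f(\sigma^{[i]})$. Writing $\nabla_i$ for the gradient in block $i$, we have

$$|d_i-\langle\nabla_if(\sigma^{[i]}),\sigma_i\rangle|\le\lambda\|\sigma_i\|^2/2 .$$

Independence gives

$$\mathrm E[d_i^2]\le2p\,\mathrm E\|\nabla_if(\sigma^{[i]})\|^2+p\lambda^2n^2/2.$$

Moreover,

$$\Big(\sum_i\|\nabla_if(\sigma^{[i]})\|^2\Big)^{1/2}\le\|\nabla f(\sigma)\|+\lambda\|\sigma\|\le\|\nabla f(0)\|+2\lambda\|\sigma\| .$$

Since $\mathrm E\|\sigma\|^2\le nN$, these bounds give $\sum_i\mathrm E[d_i^2]\le V$.

The Efron–Stein inequality [13, Theorem 3.1] states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_i\mathrm E(Z-Z_i)^2$, whenever each $Z_i$ is a square-integrable function of all the variables except the $i$th. As $\mathrm Ef(\sigma)=0$, the first claim follows.

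It also follows that $\mathrm E[f(\sigma^{[i]})^2]\le4V$. By independence again,

$$\mathrm E[f(\sigma)^2\mathbf 1_{\sigma_i\ne0}]\le8pV+2\mathrm E[d_i^2].$$

Sum over $i$, multiply by $n$ and use $s\ge1$. ∎

Consider an epoch that starts at $z$, with $\nu=y$. Define

$$f_z(v)=\frac{J(z+cv)-J(z-cv)}{2c}.$$

This function is odd, its gradient is $\beta c$-Lipschitz, and $\nabla f_z(0)=\nabla J(z)$. The final register $g$ is the average of $R$ independent copies of

$$\hat g=(f_z(\sigma)+e)\sigma/p,$$

where $e$ is centered, independent of $\sigma$, and has variance $\eta^2/(2mc^2)$.

Put $G=\|\nabla J(z)\|^2$ and $b^2=\varepsilon^2/24$. By (5), $17\beta^2c^2n^2N\le b^2$.

Apply Lemma A.1 to $f=f_z-\langle\nabla J(z),\cdot\rangle$. For each unit vector $v$,

$$|\langle v,\mathrm Eg-\nabla J(z)\rangle|=p^{-1}|\mathrm E[f(\sigma)\langle v,\sigma\rangle]|\le p^{-1}\sqrt{pb^2}\sqrt p=b .$$

Applying the lemma to $f_z$ and using the choice of $m$ gives

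$$\mathrm E\|g-\mathrm Eg\|^2\le\frac{\mathrm E\|\hat g\|^2}{R}\le G+\frac{b^2}4+\frac{\eta^2}{80mc^2p}\le G+b^2 .$$

Consequently,

$$\mathrm E\|g\|^2\le3(G+b^2),\qquad\langle\nabla J(z),\mathrm Eg\rangle\ge(G-b^2)/2. \tag{7}$$

The Hessian bound and $a=1/(6\beta)$ now yield

$$\mathrm E[J(z-ag)]\le J(z)-\frac{\|\nabla J(z)\|^2-\varepsilon^2/8}{24\beta}. \tag{8}$$

Let $z^0,z^1,\dots$ be the starting points of the epochs when the broadcast is never switched to zero. Summing (8) gives

$$\frac1Q\sum_{l=0}^{Q-1}\mathrm E\|\nabla J(z^l)\|^2\le\frac{24\beta\Delta}Q+\frac{\varepsilon^2}8\le\frac{\varepsilon^2}4. \tag{9}$$

The actual final state is $z^{Q'}$. By Markov's inequality, its gradient norm exceeds $\varepsilon$ with probability at most $1/4$.

The expected probing distance in one epoch is

$$4Rc\sqrt n\,s=\frac{160}{21}\sqrt n\,s\,\frac{\sqrt N\varepsilon}{\beta}. \tag{10}$$

A correction costs at most $a\sqrt N\|g\|$. By (7), (9) and the Cauchy–Schwarz inequality, the expected cost of all corrections is at most

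$$Q\sqrt N\varepsilon/(6\beta). \tag{11}$$

Since $Q\le193M$ and $M\sqrt N\varepsilon/\beta=D_0$, we obtain $\mathrm E[D(T)]\le1544\sqrt n\,sD_0$. The stated budget is therefore exceeded with probability at most $1/4$. Finally, $T=QR(2m+1)$ has the stated order. ∎

## Appendix B. Proof of Theorem 2

We use objectives that depend only on the first coordinate of each agent. Discarding the other coordinates cannot increase the distance. We may therefore assume $n=1$, so that distance is $\ell_1$ path length. All constants in this appendix are absolute. Sections B.1–B.3 use normalized units, and Section B.4 restores the parameters.

### B.1 Hidden codes

Set $\delta=1/1600$ and $f_0=2000$. Fix $B\ge1$ so large that a standard normal variable $Z$ satisfies

$$\Pr\{|Z|\le B\}\ge e^{-\delta^2/2},\qquad\mathrm E\big[\,|Z|\ \big|\ |Z|\le B\,\big]\ge0.75 .$$

This is possible because $\mathrm E|Z|=\sqrt{2/\pi}>0.75$.

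A *code* of length $q$ is a vector $\theta\in[-B,B]^q$ with $\|\theta\|_1\ge0.7q$. A *random code* is a standard normal vector conditioned on being a code. By the law of large numbers, there is $q_0\ge4/\delta$ such that the conditioning event has probability at least $\frac12e^{-\delta^2q/2}$ for all $q\ge q_0$.

For $z\in\mathbb R^q$, define

$$\psi(z)=\big(\tanh(\sqrt q\,z_i)\big)_{i=1}^q,\qquad h_\theta(z)=\langle\theta,\psi(z)\rangle/q .$$

If $\theta$ is a code, then $|h_\theta|$, $\|\nabla h_\theta\|$ and $\|\nabla^2h_\theta\|$ are at most $B$.

**Lemma B.1 (A small gradient forces a match).** Let $\theta$ be a code, $f\ge f_0$ and $\varepsilon_0=(5B)^{-1/2}$. If $\|z-f\nabla h_\theta(z)\|\le\varepsilon_0$, then $h_\theta(z)>1/2$.

*Proof.* Put $\zeta_i=\sqrt qz_i$ and $r_i=\zeta_i-f\theta_i\operatorname{sech}^2\zeta_i$. The assumption reads $q^{-1}\sum_ir_i^2\le\varepsilon_0^2$. Changing the signs of $\theta_i$ and $\zeta_i$ together, we may take $\theta_i\ge0$. We claim that

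$$\theta_i\tanh\zeta_i\ge0.96\,\theta_i-Br_i^2/2-0.06 .$$

- If $\zeta_i\ge2$, this follows from $\tanh2>0.96$.
- If $|r_i|>2$, the right side is at most $-\theta_i$.
- Otherwise $-2\le r_i\le\zeta_i<2$, so $0.07f\theta_i\le\zeta_i-r_i\le4$. Hence $\theta_i\le0.03$, and the right side is again at most $-\theta_i$.

Averaging gives $h_\theta(z)\ge0.672-0.1-0.06>1/2$. ∎

For $\Lambda\in(0,\infty]$, define

$$T_1(q,\Lambda):=c_1q\max\{1,\ \eta^2q,\ \eta^2q^{5/2}/\Lambda\},\qquad c_1:=\frac{\delta^2}{16f_0^2}. \tag{12}$$

**Lemma B.2 (A short path cannot reveal a code).** Let $\theta$ be a random code of length $q\ge q_0$. An observer receives measurements $\alpha_th_\theta(z(t))+\eta\xi(t)$. It chooses $\alpha_t\in[-f_0,f_0]$ and $z(t)$ from earlier measurements and an independent seed.

Suppose that, for every possible sequence of answers, it makes at most $T_1(q,\Lambda)$ measurements, along a path of $\ell_1$ length at most $\Lambda$. Then any output $\varphi\in[-1,1]^q$ satisfies

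$$\Pr\{\langle\theta,\varphi\rangle>q/10\}\le4e^{-\delta^2q/2}.$$

*Proof.* The measurement vectors are $b_t=\alpha_t\psi(z(t))/q$. We first show that every run admits a subspace $U$ with

$$\dim U\le\delta q/2,\qquad\sum_t\operatorname{dist}(b_t,U)^2\le\delta q\eta^2/2. \tag{13}$$

If the first entry in (12) is the maximum, take the span of all the $b_t$. If the second is the maximum, take $U=\{0\}$ and use $\|b_t\|^2\le f_0^2/q$.

In the remaining case, mark the first point. Then mark each point whose $\ell_1$ distance from the latest marked point exceeds $4\Lambda/(\delta q)$. At most $1+\delta q/4\le\delta q/2$ points are marked. Let $U$ be spanned by their images under $\psi$.

For a measurement point $z$ with latest marked point $z'$, boundedness of $\tanh$ gives

$$\|\psi(z)-\psi(z')\|^2\le2\|\psi(z)-\psi(z')\|_1\le2\sqrt q\,\|z-z'\|_1\le\frac{8\Lambda}{\delta\sqrt q}.$$

Thus $\operatorname{dist}(b_t,U)^2\le8f_0^2\Lambda/(\delta q^{5/2})$. Multiplying by $c_1\eta^2q^{7/2}/\Lambda$ proves (13).

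Now let $\theta$ be an unconditioned standard normal vector. Each $b_t$ is determined by the past. Given the seed and the data, $\theta$ is therefore normal with some mean $\bar\theta$ and covariance

$$\Gamma=\Big(I+\eta^{-2}\sum_tb_tb_t^{\mathrm T}\Big)^{-1}\succeq I-\eta^{-2}\sum_tb_tb_t^{\mathrm T}.$$

Taking the trace on $U^\perp$ and using (13) gives $\operatorname{tr}\Gamma\ge(1-\delta)q$. If $\eta=0$, then $\Gamma$ is the projector onto the orthogonal complement of the $b_t$, and the same bound holds.

Conditional Jensen's inequality gives

$$\mathrm E\exp\Big(\frac\delta2\big(\|\bar\theta\|^2+(1-\delta)q\big)\Big)\le\mathrm E\,e^{\delta\|\theta\|^2/2}=(1-\delta)^{-q/2}\le e^{(\delta+\delta^2)q/2}.$$

Hence $\mathrm Ee^{\delta\|\bar\theta\|^2/2}\le e^{\delta^2q}$, and so

$$\Pr\{\|\bar\theta\|^2>4\delta q\}\le e^{-\delta^2q}.$$

Outside this event, $\langle\bar\theta,\varphi\rangle\le q/20$. Conditionally on the data, $\langle\theta-\bar\theta,\varphi\rangle$ is centered normal with variance at most $q$. It exceeds $q/20$ with probability at most $e^{-q/800}\le e^{-\delta^2q}$.

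The event in the lemma thus has probability at most $2e^{-\delta^2q}$. Conditioning on $\theta$ being a code multiplies this bound by at most $2e^{\delta^2q/2}$. ∎

### B.2 The hard objective

Let $k\ge3$, $q=\lfloor N/(2k)\rfloor$ and $d=N-kq\ge N/2$. Split $x$ into a shared block $z_0\in\mathbb R^d$ and blocks $z_1,\dots,z_k\in\mathbb R^q$. Given codes $\theta_j\in\mathbb R^q$ and $\theta'_j\in\mathbb R^d$, put

$$v_j=h_{\theta_j}(z_j),\qquad w_j=h_{\theta'_j}(z_0),\qquad j=1,\dots,k.$$

Fix three smooth scalar functions.

- $S$ is nondecreasing, equals $0$ on $(-\infty,0.2]$ and equals $1$ on $[0.4,\infty)$.
- $H$ is nondecreasing, equals $0$ on $(-\infty,0.1]$ and satisfies $H'\ge1$ on $[0.2,\infty)$.
- $\chi$ takes values in $[0,1]$, satisfies $\chi(0)=1$ and vanishes on $[1/8,\infty)$.

Write $S_j=S(v_j)$ and $S_{k+1}=0$. Define

$$\gamma_j=\chi\Big(\sum_{l<j}(1-S_l)^2+\sum_{l\ge j}S_l^2\Big),$$

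$$W=\sum_{j=1}^kS_{j+1}v_j+\sum_{j=1}^k\gamma_j\big(w_j+S(w_j)(B+v_j)\big),$$

$$P=W+C_W\sum_{j=1}^kH(v_j),\qquad F(x)=\tfrac12\|x\|^2-f_0P. \tag{14}$$

The constant $C_W$ is chosen below. The gate $\gamma_j$ selects stage $j$. In that stage, matching the long code $\theta'_j$ exposes the short code $\theta_j$. Matching $\theta_j$ then frees the shared block for the next stage.

**Lemma B.3.** The constant $C_W$ and absolute constants $\beta_0,C_0$ can be chosen so that, for all codes:

1. $F(0)=0$, $F\ge-C_0k$ and $\|\nabla^2F\|\le\beta_0$.
2. If $\|\nabla F(x)\|\le\varepsilon_0$, then $v_j>1/2$ for every $j$.

*Proof.* Regard $W$ first as a function of $(v,w)\in[-B,B]^{2k}$.

As functions of $(S_1,\dots,S_k)$, the gates are supported in balls of radius $8^{-1/2}<1/2$ whose centers are at least $1$ apart. Each point therefore has a neighborhood on which at most one gate is nonzero.

A gate with center $e$ has gradient $2\chi'\,(S-e)$ and Hessian $2\chi'I+4\chi''\,(S-e)(S-e)^{\mathrm T}$, where $S$ here denotes the vector $(S_j)$. Their norms are bounded independently of $k$. This remains true after the coordinatewise substitution $S_j=S(v_j)$.

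The first sum in $W$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Thus every first partial derivative of $W$, and the norm of its Hessian, is bounded by an absolute constant. Choose $C_W$ so that $|\partial W/\partial v_j|\le C_W-1$ always. Bounds of the same kind then hold for $P$, and $|P|\le Ck$.

Locally, $P$ depends only on $v_1,\dots,v_k$ and at most one $w_j$. These are functions of disjoint blocks of $x$, each with gradient and Hessian norm at most $B$. The chain rule bounds $\|\nabla^2F\|$. At $x=0$ every term in (14) vanishes. This proves item 1.

For item 2, suppose that $\|\nabla F(x)\|\le\varepsilon_0$. Applying Lemma B.1 to block $z_j$ gives

$$\partial P/\partial v_j\ge1\quad\Longrightarrow\quad v_j>1/2. \tag{15}$$

If $v_j\ge0.2$, the premise holds by the choice of $C_W$. Hence every $v_j$ is either below $0.2$ or above $0.5$. All $S_j$ and $\gamma_j$ are then locally constant, with $S_j\in\{0,1\}$. In particular,

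$$\partial P/\partial v_j=C_WH'(v_j)+S_{j+1}+\gamma_jS(w_j). \tag{16}$$

By (15), $S_{j+1}=1$ implies $S_j=1$. The sequence $(S_j)$ therefore consists of ones followed by zeros.

Suppose its first zero is at $j\le k$. Then $\gamma_j=1$ and the other gates vanish. The gradient in the shared block is

$$z_0-f_0\big(1+S'(w_j)(B+v_j)\big)\nabla h_{\theta'_j}(z_0).$$

Lemma B.1 gives $w_j>1/2$. Equations (15) and (16) then give $v_j>1/2$, which contradicts $S_j=0$. ∎

Let $F_j$ be obtained from (14) by replacing $v_j,\dots,v_k$ and $S(w_j)$ by zero. The gates with index above $j$ then vanish, so

$$F_j(x)=F_j^0(x)+\alpha_j(x)\,h_{\theta'_j}(z_0),\qquad|\alpha_j(x)|\le f_0. \tag{17}$$

Here $F_j^0$ and $\alpha_j$ involve only codes with index below $j$.

Call $x$ *$j$-quiet* if $w_j\le0.1$ and $v_l\le0.1$ for all $l\ge j$. Inspection of (14) gives

$$F(x)=F_j(x)\ \text{ if }x\text{ is }j\text{-quiet},\qquad|F-F_j|\le Ck\ \text{ everywhere}. \tag{18}$$

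### B.3 Every stage costs time or distance

**Lemma B.4.** There is an absolute constant $C_2$ with the following property. Suppose that

$$N\ge C_2k\log k,\qquad\Lambda:=3D/k\ge1,\qquad T\le\tfrac k3\lfloor T_1(d,\Lambda)\rfloor .$$

For every physical law there are codes such that, on the objective $F$,

$$\Pr\{\|\nabla F(x(T))\|\le\varepsilon_0,\ D(T)\le D\}<1/2 .$$

*Proof.* Make the law stop permanently just before it would exceed distance $D$. This does not reduce its success probability. Draw all codes independently at random, and abbreviate $T_1=T_1(d,\Lambda)$. For large $C_2$, we have $q\ge q_0$ and $T_1\ge2$.

Divide time into stages. A stage starting at $t_j$ contains the times $t\ge t_j$ with

$$t-t_j<\lfloor T_1\rfloor,\qquad D(t)-D(t_j)\le\Lambda .$$

The first time that violates either condition starts the next stage. The stage index $j(t)$ is determined before $y(t)$ is measured. At most $k/3$ stages end for each of the two reasons, so $j(T)\le1+2k/3\le k$.

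Consider an auxiliary experiment in which the law receives

$$F_{j(t)}(x(t))+\eta\xi(t).$$

Fix $t\le T$ and $l\le k$. The history before stage $l$ does not involve $\theta'_l$. Condition on this history, the seed and all other codes. By (17), the measurements in stage $l$ satisfy the assumptions of Lemma B.2 after a known term is subtracted.

Take the output to be $\psi(z_0(t))$ if $j(t)=l$, and zero otherwise. It is determined by the end of stage $l$. The lemma gives

$$\Pr_{\rm aux}\{j(t)=l,\ w_l(x(t))>0.1\}\le4e^{-\delta^2d/2}.$$

No measurement in stages $1,\dots,l$ involves $\theta_l$. The same lemma, with no measurements, gives

$$\Pr_{\rm aux}\{j(t)\le l,\ v_l(x(t))>0.1\}\le4e^{-\delta^2q/2}.$$

Summing over $l$, we obtain

$$\Pr_{\rm aux}\{x(t)\text{ is not }j(t)\text{-quiet}\}\le p_0:=8ke^{-\delta^2q/2}. \tag{19}$$

By Lemma B.3, success requires the event $\mathcal E=\{v_k(x(T))>1/2\}$. By (19), $\Pr_{\rm aux}(\mathcal E)\le p_0$. It remains to pass to the true experiment. Since $\Lambda\ge1$, (12) gives

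$$T\le kN^4\max\{1,\eta^2\}.$$

*Case $\eta\le1$.* Run both experiments with the same codes, seed and noise. By (18), they coincide if every auxiliary state is quiet for its stage. Hence

$$\Pr(\mathcal E)\le(T+1)p_0\le2kN^4p_0 .$$

*Case $\eta>1$.* Compare the joint laws of the codes, the seed and the measurements. The chain rule for relative entropy, together with (18) and (19), gives

$$\mathrm{KL}(\mathrm{aux}\,\|\,\mathrm{true})=\sum_{t<T}\frac{\mathrm E_{\rm aux}\big[(F(x(t))-F_{j(t)}(x(t)))^2\big]}{2\eta^2}\le Ck^3N^4p_0 .$$

Pinsker's inequality yields $\Pr(\mathcal E)\le p_0+(Ck^3N^4p_0)^{1/2}$.

Finally,

$$k^3N^4p_0=8k^8(N/k)^4e^{-\delta^2\lfloor N/(2k)\rfloor/2}.$$

This is uniformly as small as desired when $N/k\ge C_2\log k$ and $C_2$ is large. In both cases, the success probability averaged over the codes is below $1/2$. Some fixed codes therefore satisfy the claim. ∎

### B.4 Rescaling

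We first prove the distance bound. Choose a convex $C^2$ function $\phi$ with $\phi(0)=\Delta$ and $\phi'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$. Let $\phi'$ rise to zero over the next interval of length $4\varepsilon/\beta$, with $\phi''\le\beta$, and remain zero afterwards. For $M\ge16$,

$$\phi\ge\Delta/2-8\varepsilon^2/\beta\ge0 .$$

Thus $J(x)=\phi(N^{-1/2}\sum_ix_i)$ belongs to $\mathcal J$. Every point with $\|\nabla J\|\le\varepsilon$ has $\sum_ix_i>D_0/4$. This proves $D\ge D_0/4$.

For the time bound, set

$$\ell=\frac{\beta_0\varepsilon}{\varepsilon_0\beta},\qquad\omega=\frac{\ell\varepsilon}{\varepsilon_0},\qquad k=\Big\lfloor\frac{\Delta}{C_0\omega}\Big\rfloor,\qquad J(x)=\omega\big(F(x/\ell)+C_0k\big).$$

By Lemma B.3, $J\in\mathcal J$. Moreover, $\|\nabla J(x)\|\le\varepsilon$ is equivalent to $\|\nabla F(x/\ell)\|\le\varepsilon_0$.

For large $M$, we have $k\ge3$ and $k\asymp M$. In normalized units, the noise level is $\eta/\omega\asymp\rho$, and

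$$\Lambda=\frac{3D}{k\ell}\asymp\frac{\sqrt N\,D}{D_0}.$$

The assumption $N\ge CM\log M$ and the bound $D\ge D_0/4$ ensure that $N\ge C_2k\log k$ and $\Lambda\ge1$. Lemma B.4 now shows that success requires

$$T>\tfrac k6T_1(d,\Lambda)\asymp MN\max\Big\{1,\ \rho^2N,\ \frac{\rho^2N^2D_0}{D}\Big\}\asymp\Theta(D).\qquad∎$$

## Appendix C. Proof of Theorem 4

Run the SBC computation with $s=N$, but evaluate the probes virtually. All $2mR$ evaluation points of an epoch can be selected at its start. The total time is

$$Q\lceil2mR/K\rceil\le C\,\Theta(\infty)/K,$$

where we used $K\le N(1+\rho^2N)$.

Equation (9) is unchanged. Only corrections are executed, so (11) bounds the expected distance by $193D_0/6$. The budget $130D_0$ is exceeded with probability at most $1/4$. This proves the upper bound.

Conversely, a physical law with unlimited distance can simulate $T$ steps of a $K$-virtual law in $KT+1$ steps. It visits the evaluation points and then the final state. Theorem 2 gives $KT+1\ge\Theta(\infty)/C$. The first objective in Section B.4 shows that $T\ge1$, so $T\ge\Theta(\infty)/(2CK)$. ∎

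## Appendix D. Proof of Theorem 5

Constants in this appendix may depend on $n$ and $\kappa=\beta/\mu$. Write $J_*=\min J$.

**Statement 1.** Let $j_0$ be the least nonnegative integer with $4^{j_0}\ge2M$. For $j=j_0,j_0-1,\dots,0$, run $\lceil12\kappa\log8\rceil$ epochs of the SBC law, always broadcasting $\nu=y$. In phase $j$, compute $p,c,m$ with $\varepsilon$ and $s$ replaced by

$$\varepsilon_j=2^j\varepsilon/\sqrt\kappa,\qquad s_j=\max\{1,4^{-j}s\}.$$

The replacement also applies inside $\rho$.

Put $e_j=4^j\varepsilon^2/(8\beta)$. Since $\|\nabla J\|^2\ge2\mu(J-J_*)$, (8) gives

$$\mathrm E[J(z-ag)]-J_*\le\Big(1-\frac1{12\kappa}\Big)(J(z)-J_*)+\frac1{12\kappa}\cdot\frac{e_j}2 .$$

A phase that starts with expected gap at most $4e_j$ keeps it at most $4e_j$ and ends with it at most $e_j$. Initially the gap is at most $\Delta\le4e_{j_0}$. At the end, therefore,

$$\mathrm E\|\nabla J\|^2\le2\beta e_0=\varepsilon^2/4 .$$

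Phase $j$ takes at most $CN(1+4^{-j}\rho^2N^2/s)$ steps. By (7) and (10), its expected distance is at most

$$Cs_j\sqrt N\varepsilon_j/\beta\le C(2^j+2^{-j}s)D_0/M .$$

Summing over the phases gives

$$T\le C\Big(N\log M+\frac{\rho^2N^3}s\Big),\qquad\mathrm E[D(T)]\le C_3(\sqrt M+s)\frac{D_0}M .$$

For $D\ge8C_3D_0/\sqrt M$, take $s=\min\{N,MD/(8C_3D_0)\}\ge1$. Then $\mathrm E[D(T)]\le D/4$. Applying Markov's inequality to the gradient and to the distance proves statement 1.

**Statement 2.** We may again assume $n=1$. For $n>1$, add $\beta/2$ times the squared norm of the remaining coordinates. This term is known and separable.

For the distance bound, take

$$J(x)=\tfrac\beta2\|x-x_*\|^2,\qquad x_{*,i}=\sqrt{2\Delta/(\beta N)} .$$

If $\|\nabla J(x)\|\le\varepsilon$ and $M\ge6$, then

$$\sum_ix_i\ge(\sqrt{2M}-1)\sqrt N\varepsilon/\beta\ge D_0/\sqrt M .$$

For the time bound, let $\theta$ be a random code of length $N$. Put $\alpha=1/(3B)$ and

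$$F(x)=\tfrac12\|x\|^2-\alpha h_\theta(x)+\tfrac13 .$$

This function is separable and nonnegative, with $F(0)=1/3$ and $\frac23I\preceq\nabla^2F\preceq\frac43I$.

Suppose that $\|\nabla F(x)\|\le\alpha/4$. Set

$$\zeta_i=\sqrt Nx_i,\qquad r_i=\zeta_i-\alpha\theta_i\operatorname{sech}^2\zeta_i,\qquad\varphi_i=\operatorname{sign}x_i,$$

with $\operatorname{sign}0=1$. If $\theta_i\varphi_i<0$, then

$$|r_i|=|\zeta_i|+\alpha|\theta_i|\operatorname{sech}^2\zeta_i\ge\alpha|\theta_i|,$$

because $\operatorname{sech}^2\zeta\ge1-|\zeta|$ and $\alpha|\theta_i|\le1$. Hence $\theta_i\varphi_i\ge|\theta_i|-2|r_i|/\alpha$ for every $i$. Since $N^{-1}\sum_i|r_i|\le\|\nabla F(x)\|$, we obtain

$$\langle\theta,\varphi\rangle/N\ge0.7-0.5>0.1 .$$

Stop the law before it exceeds its distance budget $\Lambda$. By Lemma B.2, if it takes at most $T_1(N,\Lambda)$ steps, it reaches such a point with probability at most $4e^{-\delta^2N/2}$. This is below $1/2$ for large $N$.

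Finally, set

$$J(x)=\omega F(x/\ell),\qquad\ell=\frac{16\varepsilon}{3\alpha\beta},\qquad\omega=\frac{4\ell\varepsilon}{\alpha}.$$

Then $\frac\beta2I\preceq\nabla^2J\preceq\beta I$, and $J(0)\le\Delta$ for large $M$. The tolerance $\varepsilon$ corresponds to $\alpha/4$. The normalized noise level is $\eta/\omega\asymp\rho$, and $\Lambda=D/\ell\asymp\sqrt NMD/D_0$. Therefore success requires

$$T>T_1(N,\Lambda)\asymp\Theta(MD)/M.\qquad∎$$
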